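\documentclass{article}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Maximal monotonicity of the abstract subdifferential operator without a sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

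\begin{document}
\maketitle

\begin{abstract}
The abstract subdifferential is obtained by replacing linear functionals with a family $L$ of elementary functions. D\'iaz Mill\'an, Sukhorukova and Ugon stated that it is maximal abstract monotone when the function satisfies a sum rule and a lower bound. We show that their statement needs a further hypothesis, and that the corrected version only applies to functions which become convex after an elementary function is subtracted. We then prove a criterion for maximality that contains the corrected version and needs no sum rule. Our main result concerns convex families that are stable under linear perturbations and grow like $\omega(\|x\|)$. For all such families, every proper abstract convex function has a maximal monotone subdifferential if and only if the space has the Radon--Nikod\'ym property and $\omega$ is superlinear and doubling. In that case the subdifferential also determines the function up to a constant.
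\end{abstract}

\textbf{Keywords:} abstract subdifferential, maximal abstract monotonicity, Radon--Nikod\'ym property

\textbf{MSC2020:} 52A01, 47H05, 46B22, 49J52

\section{Introduction}

Abstract convexity studies the upper envelopes of a prescribed family $L$ of elementary functions, which take over the role of the linear functionals~\cite{PR,Rubinov}. Subgradients and monotone operators make sense for any such family, and the $L$-subdifferential $\partial_Lf$ is always $L$-monotone. When $L$ is the dual of a Banach space, Rockafellar~\cite{Rockafellar} proved that the subdifferential of a proper lower semicontinuous (lsc) convex function is maximal monotone and determines the function up to a constant. We ask for which other families these two statements survive.

The question matters most for families whose envelopes are far from convex. The standard example consists of the functions $p-a\|\cdot\|^2$ on a Hilbert space, with $p$ linear and $a\geq0$. Up to vertical shifts it generates every lsc function with a quadratic minorant~\cite{Rubinov}, and subdifferentials of this kind are used in recent algorithms~\cite{BT}. The usual proofs of Rockafellar's theorem depend on a sum rule, which is not available for such functions.

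Maximality can fail for general families~\cite{BR}. Examples where it holds, and criteria based on additive structure and generalised Fenchel duality, are given in~\cite{EM,ME,MMR}. The closest work to ours is that of D\'iaz Mill\'an, Sukhorukova and Ugon~\cite{DSU}, who adapt an argument of Ivanov and Zlateva~\cite{IZ}. Their Theorem~4 asserts that $\partial_Lf$ is maximal, for an arbitrary family on a Banach space, if the functions $f+a\|\cdot-x\|$ obey a sum rule and are bounded below. Its proof uses these hypotheses for $f-v$, $v\in L$, and not only for $f$. Example~\ref{ex:cosh} shows that the statement is false without this addition. With it, Lemma~\ref{lem:split} shows that each $f-v$ is convex in the ordinary sense.

We remove both hypotheses on $f$. Our main result, Theorem~\ref{thm:main}, concerns convex families that are stable under linear perturbations and have a given order of growth $\omega$. It says that Rockafellar's theorem holds for all of them, and for \emph{every} proper abstract convex function, exactly when the space has the Radon--Nikod\'ym property and $\omega$ is superlinear and doubling. This covers the family $p-a\|\cdot\|^r$, $r>1$, on any reflexive space, and the continuous polynomials of degree at most $2m$ on a Hilbert space. The proof rests on a criterion for arbitrary families on arbitrary sets, which also yields the corrected theorem of~\cite{DSU} under a weaker lower bound.

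Several of our tools have classical ancestors. The criterion uses Minty's device of moving along a segment, here in the space of functions. Its hypothesis is modelled on Simons' conditions of type (NI) and of strong maximality~\cite{Simons}; see also~\cite{SW,Voisei} for linear subgradients. For $L=X^*$, the recovery of the convex hull of a coercive function from its global subgradients is studied in~\cite{BD,CGH,CHS}. We also use Stegall's variational principle~\cite{Stegall} and a construction of Huff and Morris~\cite{HM}.

Section~\ref{sec:prelim} fixes the notation and examines the hypothesis of~\cite{DSU}. Section~\ref{sec:criterion} proves the criterion. Section~\ref{sec:banach} applies it in Banach spaces and shows that the resulting conditions are necessary. Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

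Let $L$ be a nonempty family of real-valued functions on a set $X$, and let $H_L=L+\R$ be the family of their vertical shifts. A function $f:X\to\R\cup\{+\infty\}$ is \emph{proper} if $\dom f=\{f<+\infty\}$ is nonempty. We write $\conv$ for the ordinary convex hull.

\begin{definition}[Abstract convexity~\cite{Rubinov}]
For a family $H$, put $\supp(f,H)=\{h\in H:h\leq f\}$ and let $\co_Hf$ be the pointwise supremum of this set. The function $f$ is \emph{$H$-convex} if $f=\co_Hf$.
\end{definition}

Every $L$-convex function is $H_L$-convex. Our positive results are stated for the larger class.

\begin{definition}[Subdifferential and monotonicity~\cite{PR,Rubinov}]
For proper $f$, the set $\partial_Lf(x)$ consists of the $u\in L$ such that $x$ minimises $f-u$. We identify operators with their graphs. For $T\subset X\times L$, let $T^\mu$ be the set of $(y,v)\in X\times L$ such that
\[
(u-v)(x)\geq(u-v)(y)\qquad\text{for all }(x,u)\in T.
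\]
Then $T$ is \emph{$L$-monotone} if $T\subset T^\mu$, and \emph{maximal $L$-monotone} if $T=T^\mu$.
\end{definition}

If $(x,u)\in\partial_Lf$, then $x\in\dom f$, and for every $w:X\to\R$ and $z\in X$,
\begin{equation}\label{eq:basic}
(f-w)(x)\leq(f-w)(z)+(u-w)(x)-(u-w)(z).
\end{equation}
Taking $w\in\partial_Lf(z)$ shows that $\partial_Lf$ is $L$-monotone. Additive constants in $u$ and $v$ play no role in these notions, and we drop them in computations.

\subsection{Variational principles and the Radon--Nikod\'ym property}

For the rest of this section $X$ is a real Banach space with dual $X^*$. A \emph{slice} of a bounded set $C$ is a nonempty set $\{x\in C:p(x)>c\}$ with $p\in X^*$. The space has the \emph{Radon--Nikod\'ym property} (RNP) if every nonempty bounded set has slices of arbitrarily small diameter. Reflexive spaces and $\ell^1$ have it, while $c_0$ and $L^1[0,1]$ do not.

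\begin{proposition}[{\cite{Ekeland,Stegall}; see \cite[Chapters 3 and 5]{Phelps}}]\label{prop:vp}
Let $g$ be proper, lsc and bounded below, and let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item There is a point $x$ that minimises $g+\eps\|\cdot-x\|$.
\item If $X$ has the RNP and $g-a\|\cdot\|$ is bounded below for some $a>0$, then $g-p$ attains its minimum for some $p\in X^*$ with $\|p\|\leq\eps$.
\end{enumerate}
\end{proposition}

The next lemma goes back to Huff and Morris~\cite{HM}. We prove it in the form that we need.

\begin{lemma}\label{lem:bush}
If $X$ lacks the RNP, there are $\delta>0$ and finite sets $F_0=\{0\}$, $F_1,F_2,\dots$ with bounded union such that $F_n\subset\conv F_{n+1}$ and $\dist(F_n,F_m)\geq\delta$ for $n\neq m$.
\end{lemma}

\begin{proof}
Take a nonempty bounded set $C$ and $\delta>0$ such that all slices of $C$ have diameter greater than $4\delta$. Let $U$ be the sum of $\conv C$ and the open unit ball. Each slice of $U$ contains a translate of a slice of $C$, so it also has diameter greater than $4\delta$.

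Suppose that a slice $\{x\in U:p(x)>c\}$ is covered by finitely many closed balls of radius $\delta$. Let $\widetilde U$ be the weak$^*$ closure of $U$ in $X^{**}$. The set $\widetilde U\cap\{p>c\}$ is covered by the corresponding balls of $X^{**}$, and it contains an extreme point $\xi$ of $\widetilde U$. Removing the balls that miss $\xi$ leaves a weak$^*$ neighbourhood of $\xi$ in $\widetilde U$ of diameter at most $4\delta$. By Choquet's lemma, the weak$^*$ slices containing an extreme point form a base of neighbourhoods of that point. Hence $U$ has a slice of diameter at most $4\delta$, a contradiction.

Thus, for finite $E$, the open convex set $\conv\{x\in U:\dist(x,E)>\delta\}$ meets every slice of $U$. It is dense in $U$ by the Hahn--Banach theorem, and so equals $U$, being the interior of its closure. Translate $U$ so that $0\in U$, and choose $F_{n+1}\subset U$ recursively, using $E=F_0\cup\dots\cup F_n$.
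\end{proof}

\subsection{The sum rule hypothesis}

The following is the hypothesis of~\cite[Theorem 4]{DSU}.

\begin{assumption}[\cite{DSU}]\label{ass:old}
For all $a>0$ and $x\in X$, the function $f+a\|\cdot-x\|$ is bounded below, and
\begin{equation}\label{eq:S}\tag{S}
\supp(f+a\|\cdot-x\|,H_{L+X^*})=\supp(f,H_L)+\supp(a\|\cdot-x\|,H_{X^*}).
\end{equation}
\end{assumption}

In~\cite{DSU} the right-hand side is required to be an $H_{L+X^*}$-convex set, that is, the support set of its own supremum. For abstract convex $f$ this is the same as~\eqref{eq:S}. When we say that $f$ satisfies~\eqref{eq:S}, we mean for all $a>0$ and $x\in X$. Assumption~\ref{ass:old} does not imply maximality, even for a linear space of smooth functions on the line.

\begin{example}\label{ex:cosh}
Let $X=\R$, $\theta(x)=x\sinh x$, $L=\spn\{1,x,\theta\}$ and $f=\cosh$. Then $f$ is $L$-convex and bounded below. Suppose that $h=b\theta+cx+d\leq f+a|\cdot-x_0|$. Growth at infinity forces $b\leq0$. As $\theta$ is convex, so is $f-h$. The sandwich theorem gives an affine $q$ with $f-h\geq-q\geq-a|\cdot-x_0|$, and the decomposition $h=(h-q)+q$ proves~\eqref{eq:S}.

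Now let $u=b\theta+cx$ belong to $\partial_Lf(s)$. Then $b\leq0$ and $c=\sinh s-b\theta'(s)$, so
\begin{equation}\label{eq:cosh}
(u-\theta)(s)-(u-\theta)(0)=(b-1)\theta(s)+cs=-bs^2\cosh s\geq0.
\end{equation}
Thus $(0,\theta)\in(\partial_Lf)^\mu$. But $f-\theta$ is unbounded below, so $\theta\notin\partial_Lf(0)$.
\end{example}

Part (a) of the next lemma is the way~\eqref{eq:S} is used in~\cite[Theorem 3]{DSU}. Part (b) shows how restrictive it is.

\begin{lemma}\label{lem:split}
Let $f$ be proper and satisfy~\eqref{eq:S}.
\begin{enumerate}[label=(\alph*)]
\item If $w\in L+X^*$, $\eps>0$ and $x$ minimises $f-w+\eps\|\cdot-x\|$, then $u-w$ is $\eps$-Lipschitz for some $u\in\partial_Lf(x)$.
\item If $v\in L$, $f-v$ is lsc and $f-v+a\|\cdot\|$ is bounded below for some $a$, then $f-v$ is a supremum of continuous affine functions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $c=(f-w)(x)$ we have $w+c\leq f+\eps\|\cdot-x\|$. By~\eqref{eq:S}, $w+c=l+q$, where $l\in\supp(f,H_L)$ and $q\leq\eps\|\cdot-x\|$ is affine. Then $q$ is $\eps$-Lipschitz and $l(x)=f(x)-q(x)\geq f(x)$. So a vertical shift of $l$ lies in $\partial_Lf(x)$.

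(b) Let $x\in X$ and $c<(f-v)(x)$. Lower semicontinuity at $x$ and the lower bound give $v+c\leq f+b\|\cdot-x\|$ for large $b$. Write $v+c=l+q$ as above. Then $c-q=l-v$ is a continuous affine minorant of $f-v$, and its value at $x$ is at least $c$.
\end{proof}

\section{A criterion for maximal abstract monotonicity}\label{sec:criterion}

In the following definition and theorem, $X$ is any set, $L$ is any family and $f$ is any proper function.

\begin{definition}[Reachable function]
A function $w:X\to\R$, not necessarily in $L$, is \emph{reachable} if for every finite set $E\subset X$ and every $\eps>0$ there is $(x,u)\in\partial_Lf$ such that
\begin{equation}\label{eq:reach}
(u-w)(x)\leq(u-w)(z)+\eps\qquad\text{for all }z\in E.
\end{equation}
\end{definition}

Reachability is unaffected by vertical shifts, and it does not require $f-w$ to be bounded below. By~\eqref{eq:basic}, a pair satisfying~\eqref{eq:reach} also satisfies
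\begin{equation}\label{eq:reach2}
(f-w)(x)\leq(f-w)(z)+\eps\qquad\text{for all }z\in E.
\end{equation}

\begin{theorem}\label{thm:criterion}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $(y,v)\in(\partial_Lf)^\mu$, and let $l:X\to\R$ be a minorant of $f$ such that $(1-t)v+tl$ is reachable for all $t\in(0,1)$. Then $f-v\geq(l-v)(y)$ on $X$. In particular, $v\in\partial_Lf(y)$ if $f$ is the supremum of such minorants.
\item If every member of $\conv L$ is reachable, then $(\partial_Lf)^\mu=\partial_L(\co_{H_L}f)$, and this is the only maximal $L$-monotone operator containing $\partial_Lf$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $z\in\dom f$, $t\in(0,1)$ and $\eps>0$. Put $w=v+t(l-v)$, and take $(x,u)$ as in~\eqref{eq:reach} with $E=\{y,z\}$. We have
\[
(u-v)(x)\geq(u-v)(y)\quad\text{and}\quad(u-w)(x)\leq(u-w)(y)+\eps.
\]
Subtracting gives $(l-v)(x)\geq(l-v)(y)-\eps/t$. By~\eqref{eq:reach2} and $l\leq f$,
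\[
(f-w)(z)+\eps\geq(l-w)(x)=(1-t)(l-v)(x)\geq(1-t)\bigl((l-v)(y)-\eps/t\bigr).
\]
Let $\eps\to0$ and then $t\to0$ to obtain $(f-v)(z)\geq(l-v)(y)$.

(b) Put $\bar f=\co_{H_L}f$, $T=\partial_Lf$ and $S=\partial_L\bar f$. Since $T\neq\emptyset$, the function $\bar f$ is proper. An $H_L$-minorant that touches $f$ touches $\bar f$ at the same point, so $T\subset S$.

Let $(y,v)\in T^\mu$. Applying (a) to all $l\in\supp(f,H_L)$ gives $f-v\geq c$, where $c=(\bar f-v)(y)$. Hence $c$ is finite and $v+c\leq\bar f$, with equality at $y$. That is, $(y,v)\in S$. As $S$ is monotone, $S\subset S^\mu\subset T^\mu\subset S$. Finally, every monotone operator containing $T$ lies in $T^\mu$.
\end{proof}

We first deduce the corrected form of~\cite[Theorem 4]{DSU}. The lower bound is needed for a single value of $a$ only. The penalisation in the proof follows~\cite{IZ}, and the case $L=X^*$ is Rockafellar's theorem.

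\begin{corollary}\label{cor:old}
Let $X$ be a Banach space and let $f$ be proper and satisfy~\eqref{eq:S}. Let $v\in L$ be such that $f-v$ is lsc and $f-v+a\|\cdot\|$ is bounded below for some $a$. Then $(y,v)\in(\partial_Lf)^\mu$ implies $v\in\partial_Lf(y)$. If every $v\in L$ has these two properties, $\partial_Lf$ is maximal $L$-monotone.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:split}(b), $f$ is a supremum of functions $v+q$ with $q$ continuous and affine. By Theorem~\ref{thm:criterion}(a), it suffices to show that $w=v+p$ is reachable for each $p\in X^*$.

The function $g=f-w$ is proper, lsc and convex. Given a nonempty finite set $E$, put $d=\dist(\cdot,\conv E)$ and choose $b>0$ so that $g+bd-2\|\cdot\|$ is bounded below. Proposition~\ref{prop:vp}(a) gives points $x_n$ minimising $g+bd+\frac1n\|\cdot-x_n\|$. Comparison with a fixed point of $\dom g$ shows that $(x_n)$ is bounded. The sum rule of convex analysis gives $p_n\in\partial g(x_n)$ and $r_n\in\partial(bd)(x_n)$ with $\|p_n+r_n\|\leq1/n$. For $z\in E$ we have $r_n(z-x_n)\leq0$, so $p_n(x_n-z)\leq\|x_n-z\|/n$.

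Since $x_n$ minimises $f-w-p_n$, Lemma~\ref{lem:split}(a) gives $u_n\in\partial_Lf(x_n)$ such that $u_n-w-p_n$ is $\frac1n$-Lipschitz. Therefore $(u_n-w)(x_n)-(u_n-w)(z)\leq2\|x_n-z\|/n\to0$ for each $z\in E$.
\end{proof}

\section{Maximal abstract monotonicity in Banach spaces}\label{sec:banach}

Throughout this section $X\neq\{0\}$ is a Banach space. A function $g$ is \emph{supercoercive} if $g-a\|\cdot\|$ is bounded below for every $a$.

\begin{definition}[Gauge]
A \emph{gauge} is a convex function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{superlinear} if $\omega(r)/r\to\infty$ as $r\to\infty$. It is \emph{doubling} if there is $D$ such that $\omega(2r)\leq D\omega(r)$ for all $r\geq1$. We write $\Omega=\omega(\|\cdot\|)$.
\end{definition}

For any gauge, $\omega(r)/r$ is nondecreasing. Doubling is the $\Delta_2$ condition from the theory of Orlicz spaces.

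\subsection{Sufficient conditions}

We replace the two parts of Assumption~\ref{ass:old} by a density condition and a growth condition. The family $L$ is still arbitrary.

\begin{assumption}\label{ass:dense}
If $w\in\conv L+X^*$ and $f-w$ is supercoercive, then for every $\eps>0$ there is $(x,u)\in\partial_Lf$ such that $u-w$ is $\eps$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:growth}
There are a superlinear doubling gauge $\omega$ and $k\in H_L$ such that $f-k\geq\Omega$, and such that each $v\in L$ satisfies $f-v\geq-a(1+\Omega)$ for some $a>0$ depending on $v$.
\end{assumption}

\begin{proposition}\label{prop:dense}
Let $L$ be convex, let $f$ be proper, and let $f-l$ be lsc for all $l\in L$. Assumption~\ref{ass:dense} holds in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $L+X^*\subset L$ and $X$ has the RNP;
\item $L+X^*\subset L$ and $l-\eps\|\cdot-x\|\in L$ for all $l\in L$, $x\in X$ and $\eps>0$;
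\item $f$ satisfies~\eqref{eq:S}.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:vp} to $f-w$. In case (a) take $u=w+p$. In case (b) take $u=w-\eps\|\cdot-x\|$. In case (c) use Lemma~\ref{lem:split}(a).
\end{proof}

Assumption~\ref{ass:dense} says nothing directly about those $w$ for which $f-w$ is unbounded below, and such a function caused the failure in Example~\ref{ex:cosh}. The main step of the next proof reaches them through subgradients at points far from the origin.

\begin{theorem}\label{thm:sufficient}
Let $f$ be proper and satisfy Assumptions~\ref{ass:dense} and~\ref{ass:growth}.
\begin{enumerate}[label=(\alph*)]
\item The only maximal $L$-monotone operator containing $\partial_Lf$ is $\partial_L(\co_{H_L}f)$. In particular, $\partial_Lf$ is maximal $L$-monotone if $f$ is $H_L$-convex.
\item If $g$ is proper and $\partial_Lf\subset\partial_Lg$, then $\co_{H_L}g=\co_{H_L}f+c$ for some $c\in\R$.
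\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:criterion}(b), it suffices to show that each $w\in\conv L$ is reachable. Fix such a $w$, a finite set $E$, a point $z_0\in\dom f$, and $a>0$ with $f-w\geq-a(1+\Omega)$. Put
\[
w_t=(1-t)w+tk,\qquad\tau=\inf\{t\in[0,1]:f-w_t\text{ is bounded below}\}.
\]
Since $f-w_t\geq(t-(1-t)a)\Omega-a$, we have $\tau<1$, and each $f-w_t$ is bounded below on bounded sets.

Let $\tau<t\leq1$ and $p\in X^*$. On $\dom f$, the function $f-w_t$ is a convex combination of a function bounded below and of $f-k$, with positive weight on the latter. So $f-w_t-p$ is supercoercive. Assumption~\ref{ass:dense} gives
\begin{equation}\label{eq:seq}
(x_n,u_n)\in\partial_Lf\quad\text{such that $u_n-w_t-p$ is $\tfrac1n$-Lipschitz.}
\end{equation}
By~\eqref{eq:basic}, $(f-w_t-p)(x_n)\leq(f-w_t-p)(z_0)+\|x_n-z_0\|$, so $(x_n)$ is bounded. Hence $w_t+p$ is reachable. We now distinguish two cases.

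\emph{Case $\tau=0$.} Let $0<t\leq1/2$, and take $(x,u)$ as in~\eqref{eq:reach} for the function $w_t$, the set $E\cup\{z_0\}$ and $\eps=t$. Put $M=1+|(f-w)(z_0)|+|(f-k)(z_0)|$. By~\eqref{eq:reach2},
\[
(1-t)(k-w)(x)=(k-w_t)(x)\leq(f-w_t)(x)\leq M,
\]
so $(k-w)(x)\leq2M$. Since $u-w=(u-w_t)+t(k-w)$, for $y\in E$ we get
\[
(u-w)(x)-(u-w)(y)\leq t\bigl(1+2M+|(k-w)(y)|\bigr).
\]
The right-hand side tends to $0$ with $t$, so $w$ is reachable.

\emph{Case $\tau>0$.} Let $D$ be a doubling constant of $\omega$ and put $\eta=\tau/(8D)$. Fix $0<s<\tau<t<1$ with $2a(t-s)/s\leq\eta$, and put $m=\inf(f-w_t)\in\R$. The function $f-w_s$ is unbounded below, but bounded below on bounded sets. So there are points $z$ of arbitrarily large norm $R$ with $(f-w_s)(z)\leq0$. Take one with $R\geq2$, $\omega(R)\geq1$ and $\eta\omega(R)\geq1+|m|$. The identity $t(f-w_s)=(t-s)(f-w)+s(f-w_t)$ gives
\[
(f-w_t)(z)\leq\frac{t-s}{s}\,a\bigl(1+\omega(R)\bigr)\leq\eta\omega(R).
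\]
Choose $p\in X^*$ with $\|p\|=4\eta\omega(R)/R$ and $p(z)=4\eta\omega(R)$. Take $(x,u)$ as in~\eqref{eq:reach} for the function $w_t+p$, the set $E\cup\{z\}$ and $\eps=1$. By~\eqref{eq:reach2},
\begin{equation}\label{eq:far}
m\leq(f-w_t)(x)\leq p(x)+1-3\eta\omega(R)\leq p(x).
\end{equation}
Thus $p(x)\geq2\eta\omega(R)$, and so $\|x\|\geq R/2$. Doubling and the monotonicity of $\omega(r)/r$ now give
\[
p(x)\leq4\eta\frac{\omega(R)}{R}\|x\|\leq2D\eta\frac{\omega(R/2)}{R/2}\|x\|\leq2D\eta\,\Omega(x)=\frac\tau4\Omega(x).
\]
Together with~\eqref{eq:far}, this yields
\[
(1-t)(k-w)(x)=(f-w_t)(x)-(f-k)(x)\leq-\tfrac12\Omega(x).
\]
As $t/(1-t)\geq\tau$, it follows that
\[
t(k-w)(x)+p(x)\leq-\frac\tau4\Omega(x)\leq-\frac{\tau}{4D}\omega(R).
\]
Since $u-w=(u-w_t-p)+t(k-w)+p$, for $y\in E$ we obtain
\begin{equation}\label{eq:minusinfty}
(u-w)(x)-(u-w)(y)\leq1+|(k-w)(y)|-\Bigl(\frac{\tau}{4D}-\frac{4\eta\|y\|}{R}\Bigr)\omega(R).
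\end{equation}
The right-hand side tends to $-\infty$ as $R\to\infty$, so $w$ is reachable.

(b) Fix $w\in L$ and keep the notation above. For $h\in\{f,g\}$ put $m_h(t)=\inf(h-w_t)$. As an infimum of affine functions, $m_h:[0,1]\to[-\infty,\infty)$ is concave and upper semicontinuous. For $t\in(\tau,1]$, take the bounded sequence $(x_n)$ of~\eqref{eq:seq} with $p=0$. The pairs $(x_n,u_n)$ belong to $\partial_Lh$, so
\[
(h-w_t)(x_n)\leq(h-w_t)(z)+\|x_n-z\|/n\qquad\text{for all }z\in X.
\]
Hence $(h-w_t)(x_n)\to m_h(t)$. The same inequality with $n=1$ and $z=x_j$, $j\geq1$, shows that this limit is finite. In particular $c=m_g(1)-m_f(1)$ is a real number, and it does not depend on $w$. We claim that $m_g(0)=m_f(0)+c$.

If $\tau>0$, then $m_f(0)=-\infty$. Also $m_g(0)=-\infty$, by~\eqref{eq:basic} for $g$ and~\eqref{eq:minusinfty} with $y\in\dom g$. Suppose that $\tau=0$. For $s,t\in(0,1)$ and the sequence $(x_n)$ attached to $t$,
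\[
m_h(s)\leq(h-w_t)(x_n)+(s-t)(w-k)(x_n).
\]
Letting $n\to\infty$, and then $s\to t$ from each side, shows that $(w-k)(x_n)\to m_h'(t)$ whenever this derivative exists. The sequence is the same for $f$ and $g$. So $m_f'=m_g'$ almost everywhere, and the locally Lipschitz function $m_g-m_f$ is constant on $(0,1)$. By concavity and upper semicontinuity, $m_h(0)$ and $m_h(1)$ are the limits of $m_h$ at the endpoints. This proves the claim.

Thus $\inf(g-w)=\inf(f-w)+c$ for all $w\in L$. It remains to note that $\co_{H_L}h=\sup_{w\in L}\bigl(w+\inf(h-w)\bigr)$.
\end{proof}

\subsection{A characterisation}

For the following families, no hypothesis on the individual function is needed.

\begin{definition}[Family of order $\omega$]\label{def:order}
Let $\omega$ be a gauge. A nonempty convex family $L$ of continuous functions on $X$ has \emph{order $\omega$} if
\begin{enumerate}[label=(O\arabic*)]
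\item $L+X^*\subset L$;
\item for each $l\in L$ there is $C$ such that $|l|\leq C(1+\Omega)$;
\item for each $l\in L$ there are $l'\in H_L$ and $c>0$ such that $l-l'\geq c\,\Omega$.
\end{enumerate}
\end{definition}

For instance, $\{p-a\Omega:p\in X^*,\ a\geq0\}$ has order $\omega$. On a Hilbert space, the functions with Lipschitz gradient form a family of order $r^2$, and the continuous polynomials of degree at most $2m$ form one of order $r^{2m}$.

The next three examples exhibit three obstructions to maximality. In each of them $L$ is a linear space of order $\omega$, and $f$ is real-valued, continuous and $L$-convex.

\begin{example}[The gauge is not doubling]\label{ex:doubling}
Put $g(r)=\int_0^r\omega(s)s^{-1}\,ds$. Then $g$ is convex and increasing, $g\leq\omega$, and $rg'(r)=\omega(r)$ for $r>0$. If $\omega\leq Mg$ on $[1,\infty)$, then $(\log g)'(r)\leq M/r$ there, and so $\omega(2r)\leq M2^Mg(r)\leq M2^M\omega(r)$. As $\omega$ is not doubling, there are therefore $r_n\to\infty$ with $g(r_n)/\omega(r_n)\to0$.

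Let $L=X^*+\spn\{1,\Omega\}$ and $f=g(\|\cdot\|)$, a continuous convex function. Consider $u=p+b\Omega$. If $b>0$, then $(f-u)(r_ne)\to-\infty$ for any unit vector $e$ with $p(e)\geq0$. In particular $\Omega\notin\partial_Lf(0)$. If $u\in\partial_Lf(x)$ and $r=\|x\|>0$, then $b\leq0$, and for $0<s<1$,
\[
g(r)-g(sr)\leq(1-s)p(x)+b\bigl(\omega(r)-\omega(sr)\bigr)\leq(1-s)u(x).
\]
Dividing by $1-s$ and letting $s\to1$ gives $\Omega(x)\leq u(x)$. Since $u(0)=\Omega(0)=0$, we have $(0,\Omega)\in(\partial_Lf)^\mu$.
\end{example}

\begin{example}[The gauge is not superlinear]\label{ex:linear}
Here $\omega(r)\leq Cr$ for some $C$. With $\theta$ as in Example~\ref{ex:cosh}, define $\zeta:X\to[0,\infty)$ by $\theta(\zeta(x))=\|x\|$. It is continuous and $\zeta\leq\|\cdot\|^{1/2}$. Let
\[
L=X^*+\spn\{1,\|\cdot\|,\zeta\},\qquad f=\cosh\zeta.
\]
Suppose that $u=p+b_0\|\cdot\|+c\zeta\in\partial_Lf(x)$ with $x\neq0$, and put $b=b_0+\|p\|$. The infimum of $f-u$ on the sphere $\{\zeta=s\}$ is $\cosh s-b\theta(s)-cs$. Hence $p(x)=\|p\|\|x\|$, and $s=\zeta(x)>0$ minimises this expression on $[0,\infty)$. Thus $b\leq0$ and $c=\sinh s-b\theta'(s)$. As in~\eqref{eq:cosh},
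\[
u(x)-\|x\|=(b-1)\theta(s)+cs\geq0.
\]
So $(0,\|\cdot\|)\in(\partial_Lf)^\mu$, although $f-\|\cdot\|$ is unbounded below.
\end{example}

\begin{example}[The space lacks the RNP]\label{ex:rnp}
Let $\omega$ be doubling. Scale the sets of Lemma~\ref{lem:bush} so that $\delta=4$, and let $d$ be the distance to their union. With $c_0=1$ and $c_n=-1/n$ for $n\geq1$, put
\[
\psi=\frac{\omega(d)}{\omega(1)},\qquad
\varphi=\sum_{n\geq0}c_n\min\bigl\{1,\,(2-\dist(\cdot,F_n))^+\bigr\}.
\]
At most one term of the series is nonzero at each point, and $c_n\to0$. So $\varphi$ is continuous, $|\varphi|\leq1$, and $\varphi=c_n$ within distance $1$ of $F_n$. Let
\[
L=X^*+\spn\{1,\varphi,\psi\},\qquad f=\max\{\psi,\psi+\varphi\}.
\]
We have $d\leq\|\cdot\|$, and $d(x)\geq\|x\|/2$ for large $\|x\|$, so $L$ has order $\omega$. As $f(0)=1$ and $f=0$ on $F_1$, we have $0\notin\partial_Lf(0)$. To see that $(0,0)\in(\partial_Lf)^\mu$, let $u=p+b\varphi+c\psi\in\partial_Lf(x)$. We must show that $u(x)\geq u(0)=b$.

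If $f(x)\geq1$, then $u(x)-u(0)\geq f(x)-f(0)\geq0$. Otherwise $x=x'+e$ with $x'\in F_n$, $n\geq1$, and $\|e\|=d(x)<1$. Note that $c\leq1$, since otherwise $f-u\to-\infty$ along any ray from the origin on which $p\geq0$. Let $x''$ maximise $p$ on $F_{n+1}$. Both $0$ and $x'$ lie in $\conv F_{n+1}$, so $p(x'')\geq\max\{0,p(x')\}$. Also $\psi(x''+e)\leq\psi(x)$. Therefore
\begin{align*}
0&\leq(f-u)(x''+e)-(f-u)(x)\\
&=(1-c)\bigl(\psi(x''+e)-\psi(x)\bigr)-p(x''-x')-\frac{b}{n(n+1)}\leq-\frac{b}{n(n+1)}.
\end{align*}
So $b\leq0$. Finally $f(x)\geq0=f(x'')$ gives
\[
u(x)\geq u(x'')=p(x'')-\frac{b}{n+1}\geq0\geq b.
\]
\end{example}

Our main result says that there are no other obstructions.

\begin{theorem}\label{thm:main}
Let $X\neq\{0\}$ be a Banach space and $\omega$ a gauge. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $X$ has the RNP, and $\omega$ is superlinear and doubling.
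\item For every family $L$ of order $\omega$ and every proper $H_L$-convex function $f$, the operator $\partial_Lf$ is maximal $L$-monotone.
\item For every linear space $L$ of order $\omega$ with $\dim(L/X^*)\leq3$ and every continuous $L$-convex function $f:X\to\R$, the operator $\partial_Lf$ is maximal $L$-monotone.
\end{enumerate}
When they hold and $L$ has order $\omega$, any two proper $H_L$-convex functions $f,g$ with $\partial_Lf\subset\partial_Lg$ differ by a constant.
\end{theorem}

\begin{proof}
Assume (i), and let $L$ and $f$ be as in (ii). Then $f$ is lsc, so Proposition~\ref{prop:dense}(a) gives Assumption~\ref{ass:dense}. Take $l\in\supp(f,H_L)$. By (O3) there are $k\in H_L$ and $c>0$ with $f-k\geq l-k\geq c\,\Omega$. By (O2), each $v\in L$ satisfies $f-v\geq l-v\geq-C(1+\Omega)$ for some $C$. So Assumption~\ref{ass:growth} holds for the gauge $c\,\omega$, and Theorem~\ref{thm:sufficient} gives (ii) and the last assertion.

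Clearly (ii) implies (iii). Examples~\ref{ex:doubling}, \ref{ex:linear} and~\ref{ex:rnp} show that (iii) implies (i).
\end{proof}

\begin{remark}
Suppose that $\omega$ is superlinear and doubling, and that the family $L$ of order $\omega$ is also stable under subtraction of the functions $\eps\|\cdot-x\|$. Then the same proof, with Proposition~\ref{prop:dense}(b), gives maximality and determination up to a constant in every Banach space.
\end{remark}

\begin{remark}\label{rem:sharp}
Neither the convexity of $L$ nor any of (O1)--(O3) can be omitted, even for $\omega(r)=r^2$ on a Hilbert space.
\begin{itemize}
\item Example~\ref{ex:cosh} violates only (O2), and Example~\ref{ex:linear} violates only (O3).
\item For (O1), repeat Example~\ref{ex:rnp} in $\ell^2$ with $F_0=\{0\}$, $F_n=\{4e_n\}$ and $L=\spn\{1,\varphi,\psi\}$. The inclusions $F_n\subset\conv F_{n+1}$ served only to control $p$, which is now zero.
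\item For convexity, take the additive group $L=\mathbb{Z}x^2+\R x+\R$ on $\R$, with $f(x)=x^2/2$ and $v(x)=x^2$. The subgradients at $s$ are $u=nx^2+(1-2n)sx$ with $n\leq0$, and $(u-v)(s)=-ns^2\geq0$. So $(0,v)\in(\partial_Lf)^\mu\setminus\partial_Lf$.
\end{itemize}
\end{remark}

\subsection{The quadratic family}

The family in Example~\ref{ex:rnp} was built for the purpose. We now show that the RNP is also detected by the standard family
\[
Q=\{p-a\|\cdot\|^2:p\in X^*,\ a\geq0\}.
\]
Recall that the norm is \emph{locally uniformly rotund} (LUR) if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$. The next lemma is well known in Hilbert spaces~\cite{Rubinov}.

\begin{lemma}\label{lem:lur}
If the norm is LUR, every proper lsc function $h$ such that $h\geq-a(1+\|\cdot\|^2)$ for some $a\geq0$ is $H_Q$-convex.
\end{lemma}

\begin{proof}
Adding $a(1+\|\cdot\|^2)$, we may assume that $h\geq0$. Let $c<h(x_0)$, let $j\in X^*$ be an ordinary subgradient of $\|\cdot\|^2$ at $x_0$, and put $\psi(x)=\|x\|^2-\|x_0\|^2-j(x-x_0)\geq0$. Then
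\[
\psi(x)\geq\psi(x)-2\psi\bigl(\tfrac{x+x_0}{2}\bigr)=\|x\|^2+\|x_0\|^2-\tfrac12\|x+x_0\|^2.
\]
So $\psi$ has a positive infimum outside any neighbourhood of $x_0$. Since $h>c$ near $x_0$, we get $c-b\psi\in\supp(h,H_Q)$ for large $b$. This minorant equals $c$ at $x_0$.
\end{proof}

\begin{theorem}\label{thm:quadratic}
Call a norm on $X$ \emph{admissible} if, for the associated family $Q$, every proper $H_Q$-convex function has a maximal $Q$-monotone subdifferential.
\begin{enumerate}[label=(\alph*)]
\item An equivalent LUR norm is admissible if and only if $X$ has the RNP.
\item All equivalent norms are admissible if and only if $X$ has the RNP.
\end{enumerate}
\end{theorem}

\begin{proof}
The family $Q$ has order $r^2$, so Theorem~\ref{thm:main} gives sufficiency in both parts. Suppose that $X$ lacks the RNP.

(a) Take $e^*\in X^*$ of norm one. The RNP is preserved by direct sums with $\R$, so $\ker e^*$ lacks it. Apply Lemma~\ref{lem:bush} in $\ker e^*$, translate the sets $F_n$ into the hyperplane $\{e^*=1\}$, and let $A$ be their union. Then $q=\|\cdot\|^2\geq1$ on $A$. For each $z\in F_n$ fix a convex combination $z=\sum_{z'\in F_{n+1}}\pi(z,z')z'$, and for $h:A\to\R$ put
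\[
Ph(z)=\sum_{z'\in F_{n+1}}\pi(z,z')h(z').
\]
The operator $P$ is linear, preserves order and fixes affine functions. As $q$ is strictly convex and $F_n\cap F_{n+1}=\emptyset$, we have $Pq>q$ on $A$. Hence $P^jq$ increases pointwise to a bounded function $W>q$ with $PW=W$. Put
\[
\lambda=W/q>1,\qquad Z=\{\lambda(z)z:z\in A\}.
\]
The set $Z$ does not contain $0$, and it is closed. Indeed, if $\lambda(z_j)z_j\to x$, then $\lambda(z_j)\to e^*(x)\geq1$. So $(z_j)$ converges, and a convergent sequence in $A$ is eventually constant.

Let $f=0$ on $Z$, $f(0)=1$, and $f=+\infty$ elsewhere. By Lemma~\ref{lem:lur}, $f$ is $H_Q$-convex, and clearly $0\notin\partial_Qf(0)$. We claim that $(0,0)\in(\partial_Qf)^\mu$. Otherwise some $u=p-aq\in\partial_Qf(x)$ satisfies $u(x)=-m<0$. Then $x\in Z$ and $u\leq-m$ on $Z$. Since $u(\lambda(z)z)=\lambda(z)(p-aW)(z)$ and $W\geq1$, we have
\[
p-aW\leq-mq/W\leq-m+m(W-q)\qquad\text{on }A.
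\]
Applying $P^j$ and letting $j\to\infty$ gives $p-aW\leq-m$ on $A$. As $\lambda>1$, it follows that $u<-m$ at every point of $Z$. This contradicts $u(x)=-m$.

(b) Let $Y$ be the closed span of the sets in Lemma~\ref{lem:bush}. It is separable. It lacks the RNP, because each slice of $\bigcup_nF_n$ meets two different sets $F_n$. Every separable Banach space has an equivalent LUR norm, and an equivalent norm on a closed subspace extends to an equivalent norm on the whole space~\cite[Chapter II]{DGZ}. Equip $X$ with an equivalent norm that is LUR on $Y$. Take the function $f\geq0$ that (a) provides on $Y$, and extend it by $+\infty$.

The extension is $H_Q$-convex: use Hahn--Banach extensions of the minorants at points of $Y$, and functionals vanishing on $Y$ at the other points. Its subgradients restrict to subgradients on $Y$. So $(0,0)$ still belongs to $(\partial_Qf)^\mu\setminus\partial_Qf$.
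\end{proof}

On a Hilbert space, Theorem~\ref{thm:quadratic} applies to every proper lsc function with a quadratic minorant. By Lemma~\ref{lem:split}(b), such a function can satisfy~\eqref{eq:S} for $Q$ only if $f+a\|\cdot\|^2$ is convex for large $a$. Our last result dispenses with the convexity of $L$, at the price of more perturbations.

\begin{corollary}\label{cor:nonconvex}
Let $X$ have the RNP and an LUR norm. Let $L$ be any family of continuous functions satisfying $L+Q\subset L$ and (O2) with $\omega(r)=r^2$. Then $\partial_Lf$ is maximal $L$-monotone for every proper $H_L$-convex function $f$.
\end{corollary}

\begin{proof}
Let $(y,v)\in(\partial_Lf)^\mu$. By Lemma~\ref{lem:lur}, $h=f-v$ is $H_Q$-convex. Since $v+\partial_Qh(x)\subset\partial_Lf(x)$ for all $x$, we have $(y,0)\in(\partial_Qh)^\mu$. By Theorem~\ref{thm:quadratic}, $y$ minimises $h$, that is, $v\in\partial_Lf(y)$.
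\end{proof}

\section{Conclusions and future research directions}\label{sec:conclusions}

Maximal monotonicity of the abstract subdifferential does not depend on a sum rule. For families of order $\omega$, its validity for all abstract convex functions is decided by the Radon--Nikod\'ym property of the space and by two growth conditions on $\omega$. For the quadratic family alone, we proved the necessity of the RNP for LUR norms, and in general only after renorming.

\begin{problem}
Can a Banach space without the RNP have an equivalent norm that is admissible in the sense of Theorem~\ref{thm:quadratic}?
\end{problem}

By Corollary~\ref{cor:nonconvex} and Remark~\ref{rem:sharp}, a nonconvex family may or may not satisfy Rockafellar's theorem.

\begin{problem}
Which nonconvex families of continuous functions on $\R^n$ satisfying (O1)--(O3) with $\omega(r)=r^2$ have the property that every proper $H_L$-convex function has a maximal $L$-monotone subdifferential?
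\end{problem}

\end{document}
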